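# When averaging adjustment sets beats the best adjustment set in data with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect usually has many adjustment sets. The theory of efficient adjustment selects one of them, whereas some data-driven estimators average over several. In this paper, we determine when averaging reduces the asymptotic variance of least squares adjustment in linear Gaussian models with hidden variables. Averaging the minimal sets certified by an anchor variable never improves on the best of those sets. For averages over all adjustment sets, we give a necessary and sufficient graphical criterion. If it holds, one explicit set is as good as every average. If it fails, some average beats every adjustment set at almost every parameter, and the supremum of the variance ratio is at least two. The constant two is sharp. The criterion can fail even when an optimal adjustment set exists, and in every such graph averaging beats the optimal set by an unbounded factor.

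## I. Introduction

Covariate adjustment is the usual way to remove confounding bias when a causal effect is estimated from observational data. All adjustment sets identify the same effect, but the variances of their estimators can differ greatly.

The main response has been to look for an *optimal* set, one with the smallest asymptotic variance under every distribution compatible with the causal graph. Without hidden variables, such a set always exists [2], [3]. With hidden variables it may not. Smucler et al. [4] gave sufficient conditions for its existence. Runge [5] gave necessary and sufficient conditions, which Kim et al. [6] recently established for nonparametric estimators.

Cheng et al. [1] take a different route. Their DAVS algorithms use an anchor $Q$, called a COSO variable, which is a parent or spouse of the treatment $W$ but not of the outcome $Y$. They list the minimal sets $Z$ that pass the test $Q\perp\!\!\!\perp Y\mid Z\cup\{W\}$, and report the mean of the resulting estimates in order to reduce variance. This raises a question that the theory of optimal sets does not answer: *in which graphs can an average of adjustment estimators beat the best single one, and by how much?* Table I places the question among existing results.

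**Table I.** Graphical results on the variance of adjustment.

| Estimators compared | No hidden variables | Hidden variables |
|---|---|---|
| Single adjustment sets | [2], [3] | [4], [5], [6] |
| Weighted averages | this paper | this paper |

One might expect averaging to help only when there is no optimal set. This is false. In Fig. 1, the set $\{X_2,X_4\}$ is optimal. Yet a convex combination of its estimator with that of $\{X_1,X_3\}$ can have an arbitrarily small fraction of its variance.

$$W\to Y,\qquad W\leftarrow X_1\leftarrow X_2\to Y,\qquad W\leftrightarrow X_3\leftrightarrow X_4\leftrightarrow Y$$

**Fig. 1.** The edges of a maximal ancestral graph whose optimal adjustment set is beaten by averaging.

Our contributions, for least squares estimation in linear Gaussian models, are the following.

- We show that no weighted average of the minimal sets certified by a given anchor improves on the best of them (Theorem 1).
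- We characterise the graphs in which averaging over all adjustment sets is useless. In every other graph, it is strictly useful at almost every parameter (Theorems 2–5).
- We show that the supremum of the gain is either $1$ or at least $2$. When an optimal adjustment set exists, it is either $1$ or infinite (Theorem 5).

## II. Preliminaries and background

### A. Basic definitions and assumptions

Let $\mathcal G$ be a graph on the observed variables, with directed and bi-directed edges and no directed cycle. Bi-directed edges represent hidden common causes, and their endpoints are *spouses*. Maximal ancestral graphs (MAGs) without selection variables are a special case. Each node is its own ancestor and descendant. A *district* is a connected component of the bi-directed part of a graph. The *family* of a node set $E$ is $E^+=E\cup Pa(E)$.

A path is *open* given $Z$ if none of its non-colliders is in $Z$ and each of its colliders is an ancestor of $Z$. Two nodes are *m-separated* by $Z$ if no path between them is open.

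**Definition 1 (Linear Gaussian model).** Each node satisfies $y=\sum_{x\to y}\lambda_{xy}x+\varepsilon_y$. The errors are centred and jointly Gaussian. Their covariance matrix $\Omega$ is positive definite, and $\Omega_{xy}=0$ unless $x=y$ or $x\leftrightarrow y$. We call $\theta=(\lambda,\Omega)$ a *parameter*.

In this model m-separation implies conditional independence. A law is *faithful* if the converse also holds.

We write $\langle x,y\rangle$ for covariance and $\|x\|^2$ for variance. We write $r(x\mid T)$ for the residual of $x$ after linear regression on $T$. A set of variables is *nonsingular* if its covariance matrix is.

In constructions, a *source* is a centred Gaussian variable independent of all other sources. To put a source on an edge $x\leftrightarrow y$ is to add it to $\varepsilon_x$ and subtract it from $\varepsilon_y$. Unless stated otherwise, coefficients are zero, and nodes not mentioned have independent unit errors.

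### B. Confounding adjustment

Let $W$ be an ancestor of $Y$, and let $\tau$ be its total effect on $Y$. The *causal nodes* are the nodes other than $W$ on directed paths from $W$ to $Y$. Let $\mathbf X$ consist of the nodes other than $W$ that are not descendants of causal nodes. Put $Y_0=Y-\tau W$.

**Definition 2 (Reduced graph).** The graph $\mathcal H$ consists of the subgraph of $\mathcal G$ induced by $\mathbf X\cup\{W\}$ and a childless node $Y_0$. It has $x\to Y_0$ if $x\in\mathbf X$ is a parent of a causal node. It has $x\leftrightarrow Y_0$ if $x\in\mathbf X\cup\{W\}$ is a spouse of a causal node.

Substituting the equations of the causal nodes shows that $(\mathbf X,W,Y_0)$ follows a linear Gaussian model on $\mathcal H$. The graph $\mathcal H$ is a latent projection of the proper back-door graph. Hence $Z$ is an *adjustment set* if and only if $Z\subseteq\mathbf X$ and $Z$ m-separates $W$ from $Y_0$ in $\mathcal H$ [9], [10]. We assume that an adjustment set exists. From now on, graphical terms and faithfulness refer to $\mathcal H$.

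**Definition 3 (Closure and augmented graph).** For $Z\subseteq\mathbf X$, let $cl(Z)=An(Z\cup\{W,Y_0\})\cap\mathbf X$. A set $C$ is *closed* if $cl(C)=C$. The *districts of $C$* are those of the subgraph induced by $C\cup\{W,Y_0\}$. The undirected graph $\mathcal H_C$ on $C\cup\{W,Y_0\}$ joins two nodes when they lie in the family of a common district.

We use two standard facts [8].

**(F1)** Suppose that the ancestors of $\{x,y\}\cup T$ are exactly $C\cup\{W,Y_0\}$. Then $T$ m-separates $x$ from $y$ if and only if it separates them in $\mathcal H_C$.

**(F2)** The inverse covariance matrix of $C\cup\{W,Y_0\}$ vanishes at non-adjacent pairs of $\mathcal H_C$. Under faithfulness, it is nonzero at adjacent pairs.

The graph $\mathcal H_C$ grows with $C$. So every $Z\subseteq C$ that separates $W$ from $Y_0$ in $\mathcal H_C$ is an adjustment set. The closure of any subset of an adjustment set is also an adjustment set.

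For an adjustment set $Z$, let $\hat\tau_Z$ be the coefficient of $W$ in the least squares regression of $Y$ on $W$ and $Z$. These estimators are jointly asymptotically normal [11], with influence functions

$$\varphi_Z=\frac{u_Zv_Z}{\|u_Z\|^2},\qquad u_Z=r(W\mid Z),\qquad v_Z=r(Y_0\mid Z).$$

Since $\langle u_Z,v_Z\rangle=0$, the formula for Gaussian fourth moments gives

$$\langle\varphi_Z,\varphi_{Z'}\rangle=\frac{\langle u_Z,u_{Z'}\rangle\langle v_Z,v_{Z'}\rangle+\langle u_Z,v_{Z'}\rangle\langle v_Z,u_{Z'}\rangle}{\|u_Z\|^2\,\|u_{Z'}\|^2}.\tag{1}$$

In particular, $\hat\tau_Z$ has asymptotic variance $\|v_Z\|^2/\|u_Z\|^2$. An adjustment set is *optimal* if it minimises this variance at every parameter.

## III. Averaging adjustment sets with hidden variables

### A. Problem setting

An *average* is an estimator $\sum_Zw_Z\hat\tau_Z$ whose real weights sum to one. The weights may depend on the parameter. Section III-C discusses their estimation.

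**Definition 4 (Gain).** The gain from averaging is

$$g(\theta)=\frac{\min_Z\|\varphi_Z\|^2}{\min_w\|\sum_Zw_Z\varphi_Z\|^2},\qquad \Gamma(\mathcal G)=\sup_\theta g(\theta).$$

The denominator is positive, because all the $\varphi_Z$ have the same nonzero covariance with $W\cdot r(Y_0\mid\mathbf X,W)$.

No average over a collection of sets improves on a member $Z_*$ if and only if

$$\langle\varphi_Z-\varphi_{Z_*},\varphi_{Z_*}\rangle=0\tag{2}$$

for every $Z$ in the collection. This is the orthogonality behind Hausman's test [12]. By (1), it follows from

$$\langle u_Z,u_{Z_*}\rangle=\|u_Z\|^2,\qquad\langle v_Z,v_{Z_*}\rangle=\|v_{Z_*}\|^2,\qquad\langle u_Z,v_{Z_*}\rangle\langle v_Z,u_{Z_*}\rangle=0.\tag{3}$$

We now define the criterion. Call a set $T\ni Y_0$ *feasible* if it is connected by bi-directed edges and $T\setminus\{Y_0\}$ is contained in an adjustment set. Fix any inclusion-maximal feasible set $D$, and define the following sets.

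- $O=D^+\setminus\{Y_0\}$.
- $N$ is the set of spouses of nodes of $D$ that lie outside $D$.
- $S$ is the set of $s\in O$ that are not m-separated from $W$ by $O\setminus\{s\}$.
- $A=cl(\emptyset)$, and $O_A$ is the set of neighbours of $Y_0$ in $\mathcal H_A$.

The sets $O$ and $N$ are modelled on the O-set and N-nodes of [5]. The set $O_A$ corresponds to the ancestral set of [4].

**Definition 5 (Stable graph).** $\mathcal G$ is *stable* if both of the following hold.

- **(C1)** $S\subseteq O_A$.
- **(C2)** For each $p\in S\cup\{W\}$ and $n\in N$, every adjustment set still m-separates $W$ from $Y_0$ after the single edge $p\to n$ is added to $\mathcal H$.

Condition (C1) is a version of Condition II in [5], [6]. Condition (C2) is the new ingredient. It will follow from Theorem 5 that stability does not depend on the choice of $D$.

### B. The theorems

We begin with the average used in [1]. Let $Q\in\mathbf X$ be a parent or spouse of $W$ that is not a descendant of $W$. The last requirement is automatic in a MAG. Let $\mathcal M_Q$ be the collection of inclusion-minimal sets $Z\subseteq\mathbf X\setminus\{Q\}$ such that $Z\cup\{W\}$ m-separates $Q$ from $Y_0$. Under faithfulness, these are the minimal sets that pass the anchor test.

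**Theorem 1.** *Suppose that $\mathcal M_Q$ is nonempty. Then its members are adjustment sets. One of them, $Z_*$, is at least as good as every average over $\mathcal M_Q$ at every parameter.*

*Proof.* Let $C=cl(\{Q\})$. By (F1), if $Z$ gives the separation then so does $Z\cap C$. Thus all members of $\mathcal M_Q$ lie in $C$.

A child of $W$ in $C$ would be an ancestor of $Q$ or a causal node, so there is none. Hence the neighbours of $W$ in $\mathcal H_C$ lie in one family and are pairwise adjacent, and any path through $W$ can be shortened to avoid it. So $\mathcal M_Q$ is the collection of minimal separators of $Q$ and $Y_0$ in $\mathcal H_C$. Each is an adjustment set, because $W$ is adjacent to $Q$.

Delete the neighbours of $Y_0$ from $\mathcal H_C$, and let $J_*$ be the component of $Q$. Let $Z_*$ be the set of deleted nodes adjacent to $J_*$. Each of them is also adjacent to $Y_0$, so $Z_*$ is a minimal separator.

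Take $Z\in\mathcal M_Q$, and let $J\ni W$ be the component of $Q$ in $\mathcal H_C-Z$. It contains no neighbour of $Y_0$, so $J\subseteq J_*$. By minimality, each node of $Z$ is adjacent to $J$, so $Z\subseteq J_*\cup Z_*$. By (F2), $u_Z$ is orthogonal to $Z_*$, and $v_{Z_*}$ is orthogonal to $Z\cup\{W\}$. These relations give (3). ∎

To treat all adjustment sets, we first need three lemmas.

**Lemma 1.**

(a) *If $C$ is a closed adjustment set and $D_C$ is its district containing $Y_0$, then $v_C=r(\varepsilon_{Y_0}\mid\varepsilon_x:x\in D_C\setminus\{Y_0\})$.*

(b) *$D$ is a district of $cl(O)$, and $N$ is disjoint from $cl(O)\cup\{W\}$. The sets $O_A\subseteq O$ are adjustment sets, $u_O=r(W\mid S)$ and $v_O=v_{cl(O)}$.*

(c) *$\langle\varepsilon_{Y_0},v_O\rangle=\|v_O\|^2$, and $\langle\varepsilon_x,v_O\rangle=0$ for $x\notin N\cup\{Y_0\}$.*

(d) *For every adjustment set $Z$, the residual $u_Z$ is orthogonal to $O_A$.*

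*Proof.* (a) We have $v_C=r(Y_0\mid C,W)$. The set $C\cup\{W\}$ contains the parents of $Y_0$ and spans the same space as its errors. Errors in different districts are independent.

(b) The set $C=cl(D\setminus\{Y_0\})$ is an adjustment set. Its district $D_C$ is feasible and contains $D$, so it equals $D$. Hence $N$ misses $C\cup\{W\}$, the set $O$ is the neighbourhood of $Y_0$ in $\mathcal H_C$, and $C=cl(O)$. The other claims follow from (F1), (F2) and the definition of $S$.

(c) By (a) and (b), $v_O$ is the residual of $\varepsilon_{Y_0}$ on the other errors of $D$. Errors outside $D\cup N$ are independent of those of $D$.

(d) The nodes of $O_A$ are neighbours of $Y_0$ in $\mathcal H_{cl(Z)}$. So each lies in $Z$ or is separated from $W$ by $Z$. ∎

Let $C$ be closed, and let $Z\subseteq C$ separate $W$ from $Y_0$ in $\mathcal H_C$. The *sides* of $Z$ are the components $J\ni W$ and $I\ni Y_0$ of $\mathcal H_C-Z$. We take $C=cl(Z)$ unless another $C$ is specified.

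In the span of $C\cup\{W\}$, let $(\kappa_x)$ be the basis dual to the variables and $(\eta_x)$ the basis dual to their errors. Thus $\kappa_x$ is proportional to the residual of $x$ on the rest of $C\cup\{W\}$. Also $\eta_x$ is determined by the errors in the district of $x$, excluding $\varepsilon_{Y_0}$. Pairing with the errors gives

$$\kappa_x=\eta_x-\sum_{y\in C\cup\{W\}:\ x\to y}\lambda_{xy}\eta_y.\tag{4}$$

Let $\Delta$ be the span of all differences $\varphi_Z-\varphi_{Z'}$. The influence functions of averages form the affine space $\varphi_O+\Delta$.

**Lemma 2.** *With this notation,*

$$u_Z=\sum_{j\in J}\operatorname{cov}(W,j\mid Z)\,\kappa_j,\qquad v_Z=v_C+\sum_{i\in I\setminus\{Y_0\}}\operatorname{cov}(Y_0,i\mid Z)\,\kappa_i.\tag{5}$$

*Under faithfulness, $\kappa_j\kappa_i\in\Delta$ for all $j\in J$ and $i\in I\setminus\{Y_0\}$.*

*Proof.* Both $u_Z$ and $v_Z-v_C$ lie in the span of $C\cup\{W\}$, and $v_C$ is orthogonal to that span. Expanding them in the basis $(\kappa_x)$ and using (F2) gives (5).

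Take shortest paths $W=j_0,\dots,j_a=j$ within $J$ and $Y_0=i_0,\dots,i_b=i$ within $I$. The set $Z_{kl}=C\setminus\{j_1,\dots,j_k,i_1,\dots,i_l\}$ is an adjustment set. Its sides in $\mathcal H_C$ are $\{j_0,\dots,j_k\}$ and $\{i_0,\dots,i_l\}$.

The conditional covariance matrix of each side is the inverse of the corresponding block of the matrix in (F2). That block is tridiagonal, with nonzero entries next to the diagonal. Its inverse therefore has a nonzero corner entry.

By (5), $\varphi_{Z_{kl}}-\varphi_{Z_{k0}}=f_kh_l$ for $l\ge1$. Here $f_k$ combines $\kappa_{j_0},\dots,\kappa_{j_k}$ and $h_l$ combines $\kappa_{i_1},\dots,\kappa_{i_l}$, each with a nonzero last coefficient. By triangularity, the products $f_kh_l$ span a space containing $\kappa_j\kappa_i$. ∎

Call a node *exposed* for $Z$ if it lies in the family of a district of $cl(Z)$ that meets $N$.

**Lemma 3.** *Assume (C1). Then (C2) fails if and only if, for some adjustment set $Z$, a node $p\in S\cup\{W\}$ and an exposed node $q$ lie on opposite sides of $Z$.*

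*Proof.* By (C1), $p\in A\cup\{W\}$. So adding $p\to n$ creates no cycle and does not change $C=cl(Z)$. If $n\notin C$, then $\mathcal H_C$ is unchanged. Otherwise, its new edges join $p$ to the family of the district of $n$.

Each node of $S$ is adjacent to $Y_0$, so $p$ lies in $Z$ or on one of its sides. The new edges therefore connect the two sides exactly when $p$ is on one side and a node of that family is on the other. ∎

**Theorem 2.** *If $\mathcal G$ is stable, then $O$ is at least as good as every average at every parameter. Hence $\Gamma(\mathcal G)=1$.*

*Proof.* Let $Z$ be an adjustment set and $C=cl(Z)$. We verify (3) with $Z_*=O$. By (C1) and Lemma 1(d), $u_Z$ is orthogonal to $S$. This gives the first identity.

By (4) and Lemma 1(c), $\langle\kappa_x,v_O\rangle=0$ unless $x$ is exposed. Lemma 3 with $p=W$ shows that no node of $I$ is exposed. In particular $Y_0$ is not, so $D_C$ misses $N$. Now (5) and Lemma 1(a), (c) give the second identity:

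$$\langle v_Z,v_O\rangle=\langle v_C,v_O\rangle=\langle\varepsilon_{Y_0},v_O\rangle=\|v_O\|^2.$$

If $S\subseteq Z$, then $u_O$ lies in the span of $Z\cup\{W\}$, so $\langle v_Z,u_O\rangle=0$. Otherwise, some node of $S$ lies in $I$. By Lemma 3, no node of $J$ is then exposed, and (5) gives $\langle u_Z,v_O\rangle=0$. This proves the third identity. ∎

For the converse, we construct models on $\mathcal H$ with a large gain. The next lemma transfers them to $\mathcal G$. Call a linear Gaussian model on $\mathcal H$ *admissible* if $\varepsilon_{Y_0}$ is a sum of independent terms, each correlated with at most one other error, that of a spouse of $Y_0$.

**Lemma 4.** *Every admissible model is a limit of laws induced by parameters of $\mathcal G$. Almost every parameter induces a faithful law.*

*Proof.* For each causal node other than $Y$, give coefficient one to a single edge from it to another causal node. Give coefficient zero to the other edges between causal nodes. Then

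$$Y_0=\sum_{m\text{ causal}}\Big(\varepsilon_m+\sum_{x\in\mathbf X}\lambda_{xm}x\Big).$$

Assign each parent of $Y_0$, and each term of $\varepsilon_{Y_0}$, to a causal node with the required edge. The resulting $\Omega$ is positive semidefinite and has the required zeros. Adding a small multiple of the identity gives a parameter.

Next, replace each bi-directed edge of $\mathcal H$ by a hidden parent. The linear Gaussian models of this DAG are admissible, and almost all are faithful [13]. So each partial covariance that m-separation does not force to vanish is a nonzero rational function of $\theta$. ∎

The expressions (1) are continuous. Strict inequalities between variances of averages with fixed weights thus transfer from admissible models to parameters of $\mathcal G$.

**Lemma 5.** *Let $x$ and the variables in $T$ be fixed linear combinations of sources, one of which, $\xi$, has variance $\sigma^2$. Suppose that $\xi-\gamma x$ is a fixed linear combination of $T$, with $\gamma\ne0$. If $T$ is nonsingular at $\sigma=0$, then $\|\gamma\,r(x\mid T)-\xi\|=O(\sigma^2)$ as $\sigma\to0$.*

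*Proof.* We have $\gamma\,r(x\mid T)=r(\xi\mid T)$. The covariances of $\xi$ with $T$ are $O(\sigma^2)$, and the inverse covariance matrix of $T$ stays bounded. ∎

For $s\in S$, take a path $\pi$ from $W$ to $s$ that is open given $O\setminus\{s\}$. From each collider take a directed path, its *tail*, that stops at its first node in $O\setminus\{s\}$. A tail may have length zero. Choose these paths with the fewest colliders, and then with the least total tail length. Let $\mathcal T_s$ be their union, and let $o_1,\dots,o_{m-1}$ be the ends of the tails, in order from $W$.

**Lemma 6.**

(a) *$\mathcal T_s$ is a tree of ancestors of $\{W,o_1,\dots,o_{m-1},s\}$. It meets $O$ exactly in $o_1,\dots,o_{m-1},s$. Each $o_k$ lies in $S$, as witnessed by an open path with fewer colliders than $\pi$.*

(b) *$\mathcal T_s$ meets $D$ at most in $s$. If $s\in D$, the edge of $\pi$ at $s$ is directed out of $s$.*

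*Proof.* (a) We use the rerouting argument of Geiger and Pearl [14]. Suppose that the tail of a collider $c$ first returns to $\pi$ at $x$. Use that piece of tail in place of the part of $\pi$ between $c$ and $x$. The new path is open and $c$ is no longer a collider. The only possible new collider is $x$, which has a shorter tail. This contradicts our choice.

If the tails of $c$ and $c'$ first meet at $x$, the detour $c\to\cdots\to x\leftarrow\cdots\leftarrow c'$ gives fewer colliders. So $\mathcal T_s$ is a tree. The claims about ancestors and about $O$ follow from the openness of $\pi$. The tree path from $W$ to $o_k$ is open given $O\setminus\{o_k\}$ and has $k-1$ colliders.

(b) Root the tree at $W$. Suppose that a node of $D$ is entered through an arrowhead. Let $d$ be such a node nearest the root, and let $x$ precede it. Since $D$ is a district of $cl(O)$, we have $x\in O$. A node of $O$ with a successor in the tree is a collider on $\pi$. Hence $x\leftrightarrow d$, so $x\in D$, and $x$ is entered through an arrowhead. This is a contradiction. Each $o_k$ is entered through an arrowhead, so (b) follows. ∎

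We will use the following *tree model* on $\mathcal T_s$. Give all directed edges coefficient one. The colliders split $\pi$ into $m$ pieces. Each piece has either one bi-directed edge, or one node at which it has no arrowhead. Put a unit source $t_k$ on that edge or in the error of that node. For now there are no other error terms, so

$$W=\pm t_1,\qquad o_k=\pm t_k\pm t_{k+1},\qquad s=\pm t_m.\tag{6}$$

If $\pi$ has an arrowhead at $s$, let $y=s$. Otherwise, let $y$ be the child of $s$ on $\pi$. Add a source $\zeta$ of small variance to $\varepsilon_y$. Let $B$ be the maximal bi-directed subpath of $\pi$ containing $y$, possibly the single node $y$. Telescoping gives

$$\zeta=\pm W\pm o_1\pm\dots\pm o_{m-1}\pm s,\qquad\zeta=\sum_{x\in B}\varepsilon_x.\tag{7}$$

The errors of $B$ are nonsingular and independent of the other errors. The whole tree can be made nonsingular by adding independent noises much smaller than $\zeta$.

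**Theorem 3.** *If (C1) fails, then $\Gamma(\mathcal G)\ge2$ and no optimal adjustment set exists.*

*Proof.* Choose $s\in S\setminus O_A$ whose path $\pi$ has the fewest colliders. By Lemma 6(a), all the $o_k$ lie in $O_A$. In a nonsingular tree model, put

$$\alpha=\operatorname{var}(W\mid o_1,\dots,o_{m-1}),\qquad\alpha'=\operatorname{var}(W\mid o_1,\dots,o_{m-1},s).$$

By (6) and (7), we can make $\alpha'/\alpha$ arbitrarily small.

Take a path $Y_0=d_0\leftrightarrow\cdots\leftrightarrow d_k$ in $D\setminus\{s\}$, with $s\leftrightarrow d_k$ if $s\in D$ and $s\to d_k$ otherwise. It is disjoint from $\mathcal T_s$.

We claim that $O_A$ omits one of $d_1,\dots,d_k$, so in particular $k\ge1$. Otherwise, the path lies in a district of $A$. If $s\to d_k$, this gives $s\in O_A$. If $s\in D$, then Lemma 6(b) makes $s$ an ancestor of $W$ or $o_{m-1}$. So $s\in A$, and again $s\in O_A$. Both cases contradict the choice of $s$.

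Extend the tree model by

$$Y_0=\delta+\xi_0,\qquad d_i=\xi_i-\xi_{i-1}\quad(1\le i\le k),\qquad\xi_k=Ms.$$

The sources $\delta$ and $\xi_0$ have variances $\beta$ and $1$. The sources $\xi_1,\dots,\xi_{k-1}$ have variance $M^4$. If $s\in D$, then $s=\varepsilon_s$ is independent of the other errors of the tree, so the edge $s\leftrightarrow d_k$ can carry the term $Ms$. The model is admissible. Let $M\to\infty$.

Consider an adjustment set $Z$ containing $s$. Lemma 1(d) gives $\|u_Z\|^2\le\alpha'$, and clearly $\|v_Z\|^2\ge\beta$. Hence $\|\varphi_Z\|^2\ge\beta/\alpha'$. All three are equalities for $Z=O$.

Consider an adjustment set $Z$ omitting $s$. Lemma 1(d) gives $\|u_Z\|^2\le\alpha$. The variables $d_1,\dots,d_k$ are equivalent to the variables $\xi_i-\xi_0$. Given the tree without $s$, these are measurements of $\xi_0$ with independent noises whose variances tend to infinity. So $\|v_Z\|^2\to1+\beta$, and $\|\varphi_Z\|^2\ge(1+\beta)/\alpha-o(1)$.

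The set $O_A$ attains this bound in the limit. Indeed, it omits some $d_i$. The remaining nodes of the path then carry information on $s$ only through the variables $s-\xi_j/M$ for $i\le j<k$, whose noise variances are $M^2$. Thus $\|u_{O_A}\|^2\to\alpha$.

For small $\beta$, the set $O$ beats every set omitting $s$. For large $\beta$, the set $O_A$ beats every set containing $s$. So no set is optimal.

Finally, choose $\beta$ so that $\beta/\alpha'=(1+\beta)/\alpha$, and call this value $V$. Since $O_A\subseteq O$, equation (1) gives

$$\langle\varphi_O,\varphi_{O_A}\rangle=\|v_O\|^2/\|u_{O_A}\|^2\to V\alpha'/\alpha.$$

The best single variance tends to $V$. The variance of $(\varphi_O+\varphi_{O_A})/2$ tends to $V(1+\alpha'/\alpha)/2$. Letting $\alpha'/\alpha\to0$ gives $\Gamma(\mathcal G)\ge2$. ∎

**Theorem 4.** *If (C1) holds and (C2) fails, then $\Gamma(\mathcal G)=\infty$.*

*Proof.* We distinguish two cases.

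**Case 1: $D_C$ meets $N$ for some closed adjustment set $C$.** Then $D$ and $E=D_C$ are feasible, but $D\cup E$ is not. Order each of $D$ and $E$, starting from $Y_0$, so that their initial segments $D_k$ and $E_l$ are connected by bi-directed edges. Choose a minimal pair $(k,l)$ for which $T=D_k\cup E_l$ is not feasible. Then $k,l\ge2$.

Let $x$ and $x'$ be the last nodes of $D_k$ and $E_l$. Minimality gives $x\notin E_l$ and $x'\notin D_k$. It also shows that $T\setminus\{x\}$, $T\setminus\{x'\}$ and $T\setminus\{x,x'\}$ are feasible. Put $U=T\setminus\{Y_0,x,x'\}$. The closures of $U$, $U\cup\{x\}$ and $U\cup\{x'\}$ are adjustment sets. They contain no further node of $T$, since $T$ is not feasible.

Take a bi-directed spanning tree of $T$ in which $x$ and $x'$ are leaves. Put unit sources on its edges, and add a source of variance $\sigma^2$ to $Y_0$. Then $u_Z=W$ and $v_Z=r(Y_0\mid Z\cap T)$ for every adjustment set $Z$.

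At $\sigma=0$, the only linear relation on $T$ is that its variables sum to zero. Every adjustment set omits a node of $T\setminus\{Y_0\}$. So all the $\|v_Z\|$ stay bounded away from zero as $\sigma\to0$, whereas $\|r(Y_0\mid U,x,x')\|\le\sigma$.

Perturb the model slightly, keeping it admissible, so that it is faithful to the tree. The three closures then have outcome residuals

$$v=r(Y_0\mid U),\qquad v-\gamma\,r(x\mid U),\qquad v-\gamma'\,r(x'\mid U),$$

with $\gamma,\gamma'\ne0$. Their affine hull contains $r(Y_0\mid U,x,x')$. So the gain is unbounded.

**Case 2: $D_C$ misses $N$ for every closed adjustment set $C$.** Then $D_C\subseteq D$ for every such $C$. By Lemma 1 and (C1), every adjustment set $Z$ satisfies

$$\|v_Z\|\ge\|v_{cl(Z)}\|\ge\|v_O\|,\qquad\|u_Z\|=\|r(W\mid Z\cup S)\|\le\|u_O\|.\tag{8}$$

So $O$ is optimal.

Take $Z,p,q$ from Lemma 3, and put $C=cl(Z)$. Let $E$ be a district of $C$ that meets $N$ and has $q\in E^+$. The nodes $p$ and $q$ are on opposite sides, so $p\notin E^+$. Also $Y_0\notin E$, so $q\ne Y_0$. By Lemma 2, $\kappa_p\kappa_q\in\Delta$ under faithfulness.

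It suffices to find admissible models in which both

$$|\operatorname{corr}(\kappa_p,u_O)|\quad\text{and}\quad|\operatorname{corr}(\kappa_q,v_O)|\tag{9}$$

are arbitrarily close to one. By Lemma 4, the same then holds at faithful parameters. The $L^2$ and $L^4$ norms of centred Gaussian variables are proportional, so $\kappa_p\kappa_q$ is then nearly collinear with $\varphi_O$. Subtracting a multiple of it from $\varphi_O$ gives an average with an arbitrarily small fraction of the optimal variance.

Choose $q'\in E$ with $q'=q$ or $q\to q'$. Choose a bi-directed path $P$ in $E$ from $q'$ to a node $n\in N$. Follow a bi-directed path in $D\cup\{n\}$ from $Y_0$ to $n$ until it first meets $P$. This gives

$$Y_0=d_0\leftrightarrow\cdots\leftrightarrow d_k\leftrightarrow c,\qquad d_i\in D\setminus P,\quad c\in P.$$

Set $\varepsilon_{d_0}=\xi_0$ and $\varepsilon_{d_i}=\xi_i-\xi_{i-1}$ for $1\le i\le k$. The sources $\xi_0,\dots,\xi_{k-1}$ have unit variance. The source $\xi=\xi_k$ has variance $\sigma^2$, which is zero until Step 3.

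*Step 1: the first correlation.* If $p=W$, give all other nodes independent errors. Then $u_O=W$, which is proportional to $\kappa_W$.

If $p=s\in S$, use the tree model on $\mathcal T_s$. By (C1) and Lemma 6(a), the tree lies in $A\cup\{W\}\subseteq C\cup\{W\}$. By Lemma 6(b), it can meet the nodes $d_i$ only at $s$. In that event the edge at $s$ points out of $s$, and we let the error $\varepsilon_s$ already defined serve as $t_m$.

By (6), $O$ is nonsingular when $\zeta=0$. So (7) and Lemma 5 make $u_O$ nearly collinear with $\zeta$. The source $\zeta$ lies in the span of the errors of $B$ and occurs only in $\varepsilon_y$. Hence $\eta_y=\zeta/\|\zeta\|^2$, computed within the block $B$. By (4), $\kappa_s$ equals $\eta_y$ if $y=s$. Otherwise it equals $\eta_s-\eta_y$, where $\eta_s$ does not depend on $\zeta$. Thus $\kappa_s$ is also nearly collinear with $\zeta$.

Fix a small variance for $\zeta$, and add much smaller noises to the tree nodes other than the $d_i$. For either kind of $p$, the set $\mathbf X\cup\{W\}$ is now nonsingular, and the first correlation in (9) is as close to one as desired.

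*Step 2: a linear relation inside $E$.* Let $R=(\mathbf X\cup\{W\})\setminus\{d_1,\dots,d_k,n\}$. Make a small generic perturbation of the following quantities:

- the coefficients of the directed edges within $\mathbf X\cup\{W\}$;
- the diagonal of $\Omega_{RR}$;
- the entries of $\Omega_{RR}$ on the bi-directed edges of $P-n$ and of the tree, if a tree was used.

Now redefine $\varepsilon_n$. If $P$ is the single node $n$, set $\varepsilon_n=0$. Otherwise, let $n'$ be the neighbour of $n$ on $P$, and set

$$\varepsilon_n=(\Omega_{RR}^{-1}\varepsilon_R)_{n'}.$$

Among the other errors, this is correlated only with $\varepsilon_{n'}$, as the graph permits.

The errors of $\mathbf X\cup\{W\}$ now satisfy exactly one linear relation, $\sum_x\ell_x\varepsilon_x=0$ with $\ell_n=1$. Its support is joined to $n$ by bi-directed edges within $C\cup\{W\}$, and so lies in $E$.

For $x\in P-n$, the coefficient $\ell_x=-(\Omega_{RR}^{-1})_{n'x}$ is a rational function of the perturbed entries. It is nonzero when exactly the edges of $P-n$ carry covariance, so it is nonzero generically. In particular, $\ell_c\ne0$ and $\ell_{q'}\ne0$. When the relation is written in terms of the variables, $q$ has coefficient $\ell_q-\sum_x\lambda_{qx}\ell_x$. This too is generically nonzero, because $q'=q$ or $q\to q'$.

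Redefining $\varepsilon_n$ does not change $u_O$, since $n\notin cl(O)\cup\{W\}$. It does not change the expression (4) for $\kappa_p$, since $p\notin E^+$.

*Step 3: the second correlation.* Subtract $\xi$ from $\varepsilon_c$, leave the definitions of the other errors unchanged, and let $\sigma>0$. Then

$$\sum_x\ell_x\varepsilon_x=-\ell_c\,\xi,\qquad\sum_{i=0}^k\varepsilon_{d_i}=\xi.$$

In particular, $\mathbf X\cup\{W\}$ is nonsingular again.

At $\sigma=0$, the unique relation involves $q$, so $(C\cup\{W\})\setminus\{q\}$ is nonsingular. It also involves $\varepsilon_n$, so the errors of $D\setminus\{Y_0\}$ are nonsingular. Apply Lemma 5 to the two identities. It shows that both $\kappa_q$ and $v_O$ become collinear with $\xi$ as $\sigma\to0$.

The first correlation in (9) is continuous at $\sigma=0$, because it depends only on errors other than $\varepsilon_n$ and $\varepsilon_{Y_0}$. Finally, add a much smaller independent noise to $Y_0$. The model is now nonsingular and admissible, and both correlations in (9) are as close to one as desired. ∎

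We can now give the complete answer.

**Theorem 5.**

(a) *If $\mathcal G$ is stable, then $g(\theta)=1$ at every parameter.*

(b) *If $\mathcal G$ is not stable, then $g(\theta)>1$ at almost every parameter, and $\Gamma(\mathcal G)\ge2$.*

(c) *If $\mathcal G$ is not stable and has an optimal adjustment set, then $\Gamma(\mathcal G)=\infty$.*

*Proof.* Part (a) is Theorem 2. Theorems 3 and 4 give the bound in (b). Hence, for each adjustment set $Z_*$, there is a set $Z$ for which the left side of (2) is not identically zero. It is a rational function of $\theta$, so it is nonzero almost everywhere. There are finitely many sets $Z_*$, which proves (b). For (c), Theorem 3 shows that (C1) holds, so Theorem 4 applies. ∎

Two special cases are simple. Without hidden variables, $D=\{Y_0\}$, $N=\emptyset$ and $O=O_A$, so averaging never helps. If $\mathbf X$ is itself an adjustment set, then $N=\emptyset$ and (C2) is vacuous. In that case, averaging helps exactly when no optimal set exists.

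### C. The proposed algorithm

**Algorithm 1** (Select or average).

*Input:* $\mathcal G$, $W$, $Y$ and a dataset.

1. Build $\mathcal H$ and set $D=\{Y_0\}$.
2. While some $x\in\mathbf X\setminus D$ is a spouse of a node of $D$ and $D\cup\{x\}$ is feasible, add $x$ to $D$.
3. Compute $O$, $N$, $S$ and $O_A$, and check (C1) and (C2).
4. If both hold, return $\hat\tau_O$.
5. Otherwise, choose a list of adjustment sets whose covariance matrix $\Sigma$, given by (1), is nonsingular. Estimate $\Sigma$ from sample residuals. Return the average with weights $\hat\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1)$.

Line 5 is the standard combination rule [15]. Consistent weights that sum to one give the same asymptotic variance as the true weights. The full gain is attained when the listed influence functions span all the $\varphi_Z$. These are quadratic forms in $|\mathbf X|+2$ variables, so $O(|\mathbf X|^2)$ sets suffice at any parameter.

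**Complexity analysis.** Feasibility is one m-separation test on a closure. Thus $D$, $O$, $N$, $S$, $O_A$ and (C1) are computed in polynomial time. Condition (C2) can be checked by listing the adjustment sets [9], which may take exponential time. No equivalent criterion is polynomial unless P = NP. This parallels the hardness result of [6] for optimal sets. Our reduction uses paths with forbidden pairs [16].

**Proposition 1.** *Deciding stability is coNP-complete.*

*Proof.* A failure of (C2) is certified by $Z$, $p$ and $n$, so the problem is in coNP.

For hardness, take a CNF formula with at least one pair of complementary literals. Start with $W\to Y$ and $W\to z_1\to z_2$. Add one layer of nodes per clause, with one node per literal occurrence. Place these layers between the layers $\{Y\}$ and $\{z_2\}$, and join consecutive layers completely by bi-directed edges. For each complementary pair of occurrences $x,x'$, add a node $b$ with $z_1\leftrightarrow b\leftrightarrow x'$ and $b\to x$.

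We may take $D$ to consist of $Y_0$, the literal nodes and the nodes $b$. Then $N=\{z_1,z_2\}$ and $S=\emptyset$, so (C1) holds.

If the formula is satisfiable, choose one true literal per clause. The closure of these nodes and $z_2$ is an adjustment set for which $Y_0$ is exposed. By Lemma 3, (C2) fails.

Conversely, suppose that the side $I$ of an adjustment set $Z$ has an exposed node. Then $z_1\in cl(Z)$. The node $z_1$ and all nodes $b$ in $cl(Z)$ lie in one district whose family contains $W$. So none of them lies in $I$ or in the district of $Y_0$. Hence $I$ consists of childless nodes and lies in the district of $Y_0$. That district must therefore contain $z_2$, and so a literal from each clause. It contains no complementary pair, since it contains no node $b$. The formula is satisfiable. ∎

## IV. Examples

**Example 1 (Beating the optimal set).** In Fig. 1, $D=\{Y_0,X_4\}$, $O=\{X_2,X_4\}$, $N=\{X_3\}$ and $S=O_A=\{X_2\}$. No adjustment set contains both $X_3$ and $X_4$, so $O$ is optimal by (8). Adding $X_2\to X_3$ invalidates the adjustment set $Z=\{X_1,X_3\}$. So (C2) fails and $\Gamma=\infty$.

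Two positive weights suffice here. With unit sources $e_1,\dots,e_5$, let

$$X_2=e_1,\quad X_1=X_2+te_2,\quad W=X_1+t^2e_3,$$
$$X_3=e_3+te_4,\quad X_4=te_4+e_5,\quad Y_0=X_2+t^2e_5.$$

This model is a limit of parameters, and both regressions are nonsingular in it. With $h=1+t^2$, the residuals are

$$u_O=te_2+t^2e_3,\qquad v_O=t^3(te_5-e_4)/h,$$
$$u_Z=t^3(te_3-e_4)/h,\qquad v_Z=t(te_1-e_2)/h+t^2e_5.$$

To leading order, $\varphi_O=-t^2e_2e_4$ and $\varphi_Z=t^{-2}e_2e_4$. The treatment and outcome residuals have exchanged roles, so the two estimation errors nearly cancel after rescaling. By (1), the variance of $(\hat\tau_O+t^4\hat\tau_Z)/(1+t^4)$, divided by that of $\hat\tau_O$, is

$$\frac{1+h^2+t^2h^3+2t^4-2/h}{(1+t^4)^2}=5t^2+O(t^4).$$

This is about $0.48$ at $t=0.3$ and $0.05$ at $t=0.1$.

If $X_1$ is not recorded, so that $X_2\to W$ is an edge, then every adjustment set contains $X_2$. The graph becomes stable and the gain disappears.

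**Example 2 (The constant two is sharp).** Consider $Q\to W\to Y$ with $Q\to X\leftrightarrow Y$, the standard graph without an optimal set [2]–[4]. Its adjustment sets are $\emptyset$, $\{Q\}$ and $O=\{Q,X\}$. Here $S=\{Q\}$ and $O_A=\emptyset$, so $\Gamma\ge2$. Put

$$\psi=\frac{(W-u_O)Y_0}{\|Y_0\|^2}+\frac{u_Ov_O}{\|v_O\|^2}.$$

The variables $W-u_O$, $u_O$, $Y_0-v_O$ and $v_O$ are independent. It follows that $\langle\varphi_Z,\psi\rangle=1$ for all three sets, and that

$$\|\psi\|^2=\frac{\|W-u_O\|^2}{\|Y_0\|^2}+\frac{\|u_O\|^2}{\|v_O\|^2}\le\frac1{\|\varphi_\emptyset\|^2}+\frac1{\|\varphi_O\|^2}\le\frac2{\min_Z\|\varphi_Z\|^2}.$$

By the Cauchy–Schwarz inequality, every average has variance at least $1/\|\psi\|^2$. Hence $\Gamma=2$.

## V. Related work

The closest work is the theory of optimal adjustment sets [2]–[6], [10], which compares single sets. The optimality of $O$ in (8) and the non-existence statement in Theorem 3 recover parts of that theory. Theorem 1 is a short consequence of the separator ordering used in [4], applied to the anchor test of [1], [7]. Our main contributions are the criterion for averages and the bounds on the gain.

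Su and Henckel [11] derive the joint limit law of several adjustment estimators and use their differences to test a graph. Combining estimators by their covariance matrix is classical [15]. It has recently been studied for multiple identification formulas [17] and under Verma constraints [18]. To our knowledge, these works do not characterise the graphs in which combining adjustment sets helps.

It is also known that estimators which use mediators can beat adjustment [19], [20], even by an unbounded factor [19]. The gains here need no mediator. In Example 1, both estimators are ordinary regressions on pretreatment covariates.

## VI. Conclusion

We have determined when averaging adjustment estimators reduces asymptotic variance in linear Gaussian models with hidden variables. Averaging the minimal sets certified by one anchor gains nothing over the best of them. Averaging over all adjustment sets gains nothing exactly in stable graphs. In every other graph it helps at almost every parameter, and if such a graph has an optimal set, the gain over that set is unbounded.

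The results are asymptotic and assume a known graph. Our constructions approach the largest gains at nearly singular covariance matrices, where estimating the weights may require large samples. We leave open the corresponding criterion for nonparametric estimators, and the exact value of $\Gamma$ in general when (C1) fails.
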